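# A short proof of the delta method for empirical evolution equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main theorem of Wei and Panaretos (2018) transfers a weak limit for an estimated vector field on a Banach space to the integral curve of that field. We prove it with one application of Grönwall's inequality and the portmanteau theorem. The empirical curve is compared directly with its predicted first-order approximation, so no consistency theorem, preliminary rate or Z-estimation theory is needed. The proof also shows that the published statement needs a correction. Its hypotheses always give convergence in the supremum norm, but a planar example shows that they do not give the asserted convergence in the $C^1$ norm. We prove the $C^1$ assertion for exactly those vector fields for which it is true. The same estimate yields the second limit theorem of Wei and Panaretos under fewer assumptions.

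**Keywords and phrases:** Banach space, delta method, Grönwall's inequality, integral curve, vector field.

## 1. Introduction

Let $v_0$ be a locally Lipschitz vector field on an open subset $\mathcal U$ of a Banach space $\mathcal X$, and let $\gamma_0$ solve the *evolution equation*

$$\dot\gamma=v_0(\gamma)\quad\text{and}\quad\gamma(0)=x_0. \tag{1.1}$$

Replacing $v_0$ by an estimator $\hat v_n$ produces an *empirical integral curve* $\hat\gamma_n$. Theorem 1 of Wei and Panaretos (2018), on which their bootstrap theory is built, is a delta method for this curve. It asserts that if $r_n(\hat v_n-v_0)$ has a tight weak limit, continuous along $\gamma_0$, then $r_n(\hat\gamma_n-\gamma_0)$ converges weakly to the solution $\xi$ of the linearized equation.

Results of this kind have been obtained in two ways. The first treats the curve as the zero of an operator between function spaces, differentiates the operator, inverts the derivative and applies a general theorem. Wei and Panaretos use a Z-estimator theorem of Kosorok (2008). Cangelosi and Heinkenschloss (2024) use the implicit function theorem for smooth deterministic perturbations.

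The second way is to show that $\hat\gamma_n$ is close to $\gamma_0$ and to control a Taylor remainder at $\hat\gamma_n$. This is the method of Koltchinskii, Sakhanenko and Cai (2007). Its Banach space version, Theorem 2 of Wei and Panaretos, takes three lemmas, each with its own Grönwall argument. Li and Giessing (2026) treat Euclidean gradient flows on $[0,\infty)$ by variation of constants, a quadratic remainder bound and a continuity argument. The work closest to ours is Section 2 of Dombry and Duchamps (2026). For continuously differentiable fields on a Banach space, they establish convergence of the curves, then convergence of the rescaled errors, and then pass to random fields by Skorokhod representation. They also allow random initial values and fluctuations in a larger space, which we do not consider.

Our proof never expands $v_0$ at the unknown point $\hat\gamma_n$. With $\varepsilon=1/r_n$, and with $u$ the predicted limit of the rescaled error, we write

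$$v_0(\hat\gamma_n)-v_0(\gamma_0)=\big[v_0(\hat\gamma_n)-v_0(\gamma_0+\varepsilon u)\big]+\big[v_0(\gamma_0+\varepsilon u)-v_0(\gamma_0)\big].$$

The Lipschitz property bounds the first bracket by a multiple of the very error we wish to estimate. The second is an increment in one fixed direction and does not involve $\hat\gamma_n$. One Grönwall estimate therefore gives consistency, the rate and the limit together, and continuity of $Dv_0$ plays no part.

The ingredients are classical. Comparison with an approximate solution is found in Coddington and Levinson (1955, Chapter 1), and the continuity argument in Tao (2006, Section 1.3). Pang and Stewart (2009) and Khan and Barton (2014) differentiate solutions with respect to finite-dimensional data when the field is only Lipschitz and directionally differentiable. Our probabilistic step is the usual proof of the extended continuous mapping theorem (van der Vaart, 1998, Theorem 18.11). What we add is their combination into one short argument, and the exact range of validity of the theorem.

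We first state the limit theorems (Section 2). The published assertion of $C^1$ convergence cannot be proved verbatim, because it is false for some fields satisfying the published hypotheses. We give a counterexample and show that the condition under which we prove the assertion is also necessary (Section 3). Some remaining questions follow (Section 4). Appendix A contains the standard tools and Appendix B the proofs. No result of Wei and Panaretos is used.

## 2. Limit theory for the integral curve

Following Wei and Panaretos, we speak of Regime 1 when the rescaled error of the field converges weakly, and of Regime 2 when only its integral along $\gamma_0$ is assumed to do so.

### 2.1. Notation

Let $\gamma_0$ be defined on $I=[0,T]$. For a compact interval with $0$ in its interior, apply the deterministic arguments to each half, reversing time on the left. The spaces $C(I,\mathcal X)$ of continuous maps and $l^\infty(\mathcal U,\mathcal X)$ of bounded maps carry the supremum norm. The space $C^1(I,\mathcal X)$ carries the norm $\|u\|_\infty+\|\dot u\|_\infty$. We write $Jf(t)=\int_0^tf(s)\,ds$ for the Bochner integral.

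An *integral curve* of a field $v$ is a $C^1$ map $\gamma:I\to\mathcal U$ with $\dot\gamma=v(\gamma)$ and $\gamma(0)=x_0$. As in the original theorem, $\hat\gamma_n$ is a given integral curve of $\hat v_n$. It need not be unique or measurable. Weak convergence is understood in the sense of van der Vaart and Wellner (1996), with Borel limits and outer probability $P^*$. Throughout, $0<r_n\to\infty$.

Since $\gamma_0(I)$ is compact, we can fix $\delta,L>0$ such that

$$\text{each ball }B(\gamma_0(t),\delta),\ t\in I,\text{ lies in }\mathcal U,\text{ and }v_0\text{ is }L\text{-Lipschitz on it.} \tag{2.1}$$

For $u\in C(I,\mathcal X)$ and small $\varepsilon>0$, define the difference quotient

$$Q_\varepsilon u=\frac{v_0(\gamma_0+\varepsilon u)-v_0(\gamma_0)}{\varepsilon}\in C(I,\mathcal X).$$

### 2.2. The limit in Regime 1

The published differentiability hypothesis is the following.

**Assumption A1.** For each $t\in I$, the Fréchet derivative $A(t)=Dv_0(\gamma_0(t))$ exists.

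Write $Au$ for the map $t\mapsto A(t)u(t)$. Under A1, $Q_\varepsilon u\to Au$ pointwise as $\varepsilon\downarrow0$. Convergence in the $C^1$ norm depends on whether this limit is uniform.

**Assumption A1′.** For each $u\in C(I,\mathcal X)$ with $u(0)=0$, $\|Q_\varepsilon u-Au\|_\infty\to0$ as $\varepsilon\downarrow0$.

This holds whenever $v_0$ is $C^1$ near the curve. It also follows from the operator differentiability on which the published proof relies (Remark 2).

**Theorem 1.** Suppose A1 holds and

$$r_n(\hat v_n-v_0)\xrightarrow{d}\mathbb G\quad\text{in }l^\infty(\mathcal U,\mathcal X),$$

where $\mathbb G$ is tight and, for each $t\in I$,

$$\mathbb G(\gamma_k(t))\to\mathbb G(\gamma_0(t))\ \text{ a.s. whenever }\gamma_k\to\gamma_0. \tag{2.2}$$

Let $\xi$ be the unique continuous solution of

$$\xi(t)=\int_0^t\big[A(s)\xi(s)+\mathbb G(\gamma_0(s))\big]\,ds. \tag{2.3}$$

1. We have $r_n(\hat\gamma_n-\gamma_0)\xrightarrow{d}\xi$ in $C(I,\mathcal X)$.
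2. Under A1′, the convergence holds in $C^1(I,\mathcal X)$.
3. The limit $\xi$ is Gaussian whenever $\mathbb G$ is.

### 2.3. The limit in Regime 2

Here the weak convergence of the field is replaced by a bound on the derivative of its error.

**Assumption A2′.** The field $\hat v_n-v_0$ is Fréchet differentiable on $\mathcal U$, and $\kappa_n=\sup_{x\in\mathcal U}\|D(\hat v_n-v_0)(x)\|_{op}=o_P(1)$.

**Theorem 2.** Suppose A1 and A2′ hold. Put $\hat\eta_n=J\big((\hat v_n-v_0)\circ\gamma_0\big)$, and suppose $r_n\hat\eta_n\xrightarrow{d}\eta$ in $C(I,\mathcal X)$. Then $r_n(\hat\gamma_n-\gamma_0)\xrightarrow{d}\xi$ in $C(I,\mathcal X)$, where $\xi$ is the unique continuous solution of $\xi=\eta+JA\xi$.

This contains Theorem 2 of Wei and Panaretos, which assumes in addition that $Dv_0$ is uniformly continuous and that $\hat v_n$ is uniformly consistent.

## 3. Sharpness of the uniformity assumption

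In the published proof of Theorem 1, a remainder estimate that A1 supplies for each $t$ is used uniformly in $t$. The next example shows that the conclusion itself can fail, even with $r_n=\sqrt n$, a Gaussian limit and $A\equiv0$.

**Example 1.** Take $\mathcal U=\mathcal X=\mathbb R^2$, $I=[0,2]$, $x_0=(-1,0)$ and $v_0=(1,\varphi)$, where

$$\varphi(x_1,x_2)=\max\{0,\ x_1^2-|x_2-2x_1^2|\}.$$

This field is locally Lipschitz, and $\gamma_0(t)=(t-1,0)$. The function $\varphi$ vanishes near each point $(x_1,0)$ with $x_1\neq0$, and $0\le\varphi\le x_1^2$ everywhere. Hence A1 holds with $A\equiv0$.

Let $\hat v_n=v_0+(0,Z/\sqrt n)$ with $Z$ standard normal. The published hypotheses hold with the constant field $\mathbb G\equiv(0,Z)$, and $\xi(t)=(0,tZ)$. The empirical curve is $(t-1,y_n(t))$, where

$$\dot y_n(t)=\varphi(t-1,y_n(t))+Z/\sqrt n\quad\text{and}\quad y_n(0)=0.$$

Suppose $Z\ge1$. Then $y_n(t)\ge t/\sqrt n$, so the intermediate value theorem gives $t_n\in(0,1)$ with $y_n(t_n)=2(1-t_n)^2$. At that time,

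$$\dot y_n(t_n)-\dot y_n(0)=(1-t_n)^2=\frac{y_n(t_n)}2\ge\frac{t_n}{2\sqrt n}.$$

Whether $t_n\le1/2$ or $t_n>1/2$, this difference is at least $1/(4\sqrt n)$. So, with probability at least $P(Z\ge1)$, the error $\sqrt n(\hat\gamma_n-\gamma_0)$ lies in the closed set

$$\{w\in C^1(I,\mathbb R^2):\|\dot w-\dot w(0)\|_\infty\ge1/4\}.$$

Since $\xi$ never lies in this set, weak convergence in $C^1$ fails.

A failure occurs for every field that violates A1′.

**Theorem 3.** Suppose A1 holds and A1′ does not. Then there are a bounded Lipschitz field $g$ and rates $r_n\to\infty$ such that the fields $\hat v_n=v_0+g/r_n$ have integral curves on $I$, but $r_n(\hat\gamma_n-\gamma_0)$ does not converge in the $C^1$ norm.

These deterministic estimators satisfy the published hypotheses with $\mathbb G=g$. Thus, for given $v_0$, $x_0$ and $I$ satisfying A1, the published theorem is true if and only if A1′ holds.

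## 4. Future work

We have not revisited the bootstrap and uniform-in-bandwidth theorems of Wei and Panaretos. It would be useful to find the counterpart of A1′ when the field depends on a bandwidth.

A second question concerns unbounded time intervals, on which the factor $e^{LT}$ in our estimate is of no use. Under a stability condition like that of Li and Giessing (2026), the present comparison might reduce the smoothness required there.

## Appendix A: Standard tools

Besides elementary calculus and measure theory, we use two textbook results.

*Grönwall's inequality.* If a continuous function $e\ge0$ satisfies $e(t)\le\beta+L\int_0^te(s)\,ds$ on $[0,\tau]$, then $e(t)\le\beta\exp(Lt)$ there.

*The portmanteau theorem* (van der Vaart and Wellner, 1996, Theorem 1.3.4). In a metric space, $Y_n\xrightarrow{d}Y$ if and only if $\limsup_nP^*(Y_n\in F)\le P(Y\in F)$ for every closed set $F$.

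For completeness we verify three further standard facts.

*The linear equation.* Assume A1 and let $u\in C(I,\mathcal X)$. By (2.1), $\|A(t)\|_{op}\le L$ and $\|Q_\varepsilon u\|_\infty\le L\|u\|_\infty$. Thus $Au$ is a bounded pointwise limit of continuous functions. It is therefore integrable, and dominated convergence gives

$$\int_0^T\|Q_\varepsilon u-Au\|\,dt\to0\quad\text{as }\varepsilon\downarrow0. \tag{A.1}$$

By induction, $\|(JA)^ju(t)\|\le\|u\|_\infty(Lt)^j/j!$. Hence $S=\sum_{j\ge0}(JA)^j$ is a bounded operator on $C(I,\mathcal X)$, and $u=Sh$ is the unique continuous solution of $u=h+JAu$.

*Continuity along the curve.* If a map $g$ on $\mathcal U$ is continuous at each point of $\gamma_0(I)$, then

$$m_g(s):=\sup\{\|g(x)-g(\gamma_0(t))\|:t\in I,\ \|x-\gamma_0(t)\|\le s\}\to0\quad\text{as }s\downarrow0. \tag{A.2}$$

Otherwise a sequence of violating pairs $(t_k,x_k)$ would have a subsequence with $t_k\to t$, contradicting continuity at $\gamma_0(t)$.

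*Extended continuous mapping.* We use a form in which $Z_n$ need not be a function of $Y_n$.

**Lemma 1.** Let $Y_n$ and $Z_n$ be maps from a common sample space into metric spaces $\mathbb D$ and $\mathbb E$. Suppose $Y_n\xrightarrow{d}Y$, where $Y$ lies a.s. in a closed set $\mathbb D_0$, and let $\phi:\mathbb D_0\to\mathbb E$ be continuous. Suppose that, for all indices $n_k\to\infty$ and sample points $\omega_k$,

$$Y_{n_k}(\omega_k)\to y\in\mathbb D_0\quad\text{implies}\quad Z_{n_k}(\omega_k)\to\phi(y).$$

Then $Z_n\xrightarrow{d}\phi(Y)$.

*Proof.* For closed $F\subset\mathbb E$, let $B_m$ be the closure of $\{Y_n(\omega):n\ge m,\ Z_n(\omega)\in F\}$. These sets decrease, and by hypothesis $\phi$ maps $\mathbb D_0\cap\bigcap_mB_m$ into $F$. The portmanteau theorem for $Y_n$ gives

$$\limsup_nP^*(Z_n\in F)\le\inf_mP(Y\in B_m)\le P(\phi(Y)\in F).\qquad\square$$

## Appendix B: Proofs of the theorems

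*Proof of Theorem 1.* Let $\mathbb D_0$ be the support of the law of $\mathbb G$. It has probability one by tightness. For $t\in I$ and $z_k\to0$, the set $\{g:g(\gamma_0(t)+z_k)\to g(\gamma_0(t))\}$ is closed. By (2.2) with $\gamma_k=\gamma_0+z_k$ it has probability one, so it contains $\mathbb D_0$. Thus every $g\in\mathbb D_0$ is continuous at every point of $\gamma_0(I)$.

Take $\mathbb E=C(I,\mathcal X)$ for part 1 and $\mathbb E=C^1(I,\mathcal X)$ for part 2. In both cases $SJ:C(I,\mathcal X)\to\mathbb E$ is bounded. Indeed, for $u=SJf$, Assumption A1′ makes $Au$ continuous, and then $\dot u=Au+f$. So $\phi(g)=SJ(g\circ\gamma_0)$ is continuous on $\mathbb D_0$, and $\xi=\phi(\mathbb G)$.

We apply Lemma 1 to $Y_n=r_n(\hat v_n-v_0)$ and $Z_n=r_n(\hat\gamma_n-\gamma_0)$. A choice of indices and sample points as in that lemma gives numbers $\varepsilon_k=1/r_{n_k}\to0$, fields $g_k\to g\in\mathbb D_0$, and integral curves $\gamma_k$ of $v_0+\varepsilon_kg_k$. Put $f=g\circ\gamma_0$, $u=SJf$ and $u_k=(\gamma_k-\gamma_0)/\varepsilon_k$. We must show that $u_k\to u$ in $\mathbb E$.

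For fixed $R$ and $\|x-\gamma_0(t)\|\le R\varepsilon_k$, (A.2) gives

$$\|g_k(x)-f(t)\|\le\|g_k-g\|_\infty+m_g(R\varepsilon_k)\to0.$$

Lemma 2 below, with $f_k=f$, therefore shows that $u_k-u$ and $\dot u_k-Q_{\varepsilon_k}u-f$ tend uniformly to zero. The first of these limits proves part 1. Under A1′, the second gives $\dot u_k\to Au+f=\dot u$ uniformly, which proves part 2.

For part 3, note that $\mathbb G\circ\gamma_0$ is a.s. the uniform limit of its polygonal interpolants. Any continuous linear functional of $\xi=SJ(\mathbb G\circ\gamma_0)$ is thus an a.s. limit of finite sums $\sum_i\ell_i(\mathbb G(\gamma_0(t_i)))$ with $\ell_i\in\mathcal X^*$. These sums are normal, and hence so is their limit. □

**Lemma 2.** Assume A1. Let $0<\varepsilon_k\to0$, and let $\gamma_k$ be an integral curve of $v_0+\varepsilon_kg_k$. Suppose there are $f_k\in C(I,\mathcal X)$ such that $Jf_k\to h$ uniformly and, for each $R>0$,

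$$\alpha_k(R):=\sup\{\|g_k(x)-f_k(t)\|:t\in I,\ \|x-\gamma_0(t)\|\le R\varepsilon_k\}\to0.$$

Put $u_k=(\gamma_k-\gamma_0)/\varepsilon_k$ and $u=Sh$. Then $u_k-u$ and $d_k:=\dot u_k-Q_{\varepsilon_k}u-f_k$ tend uniformly to zero.

*Proof.* Let $R=\|u\|_\infty+1$. By (A.1),

$$\beta_k:=T\alpha_k(R)+\int_0^T\|Q_{\varepsilon_k}u-Au\|\,dt+\|Jf_k-h\|_\infty\to0.$$

Take $k$ so large that $R\varepsilon_k<\delta$ and $\beta_ke^{LT}<1$. Since $u_k(0)=u(0)=0$, there is a largest $\tau\le T$ such that $\|u_k-u\|\le1$ on $[0,\tau]$. The differential equations for $\gamma_k$ and $\gamma_0$ give

$$d_k=\frac{v_0(\gamma_0+\varepsilon_ku_k)-v_0(\gamma_0+\varepsilon_ku)}{\varepsilon_k}+\big[g_k(\gamma_0+\varepsilon_ku_k)-f_k\big].$$

On $[0,\tau]$ both $u_k$ and $u$ have norm at most $R$, so (2.1) yields

$$\|d_k(t)\|\le L\|u_k(t)-u(t)\|+\alpha_k(R). \tag{B.1}$$

Since $u=h+JAu$, we have $u_k-u=Jd_k+J(Q_{\varepsilon_k}u-Au)+(Jf_k-h)$. Hence

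$$\|u_k(t)-u(t)\|\le\beta_k+L\int_0^t\|u_k-u\|\,ds\quad\text{for }t\le\tau.$$

Grönwall's inequality gives $\|u_k-u\|\le\beta_ke^{LT}<1$ on $[0,\tau]$, and continuity forces $\tau=T$. Thus $\|u_k-u\|_\infty\to0$, and then $\|d_k\|_\infty\to0$ by (B.1). □

This completes the proof of Theorem 1.

**Remark 1.** If the $g_k$ are locally Lipschitz, the curves in Lemma 2 automatically exist on $I$ for large $k$. The estimate applies for as long as the solution exists in $I$. It keeps $\gamma_k(t)$ within $R\varepsilon_k<\delta$ of $\gamma_0(t)$, and (B.1) bounds $\dot\gamma_k$. The solution therefore has a limit in $\mathcal U$ at any endpoint $t^+\le T$, and the Picard–Lindelöf theorem continues it.

**Remark 2.** If $v_0$ is $C^1$ near $\gamma_0(I)$, the mean value inequality gives

$$\|Q_\varepsilon u-Au\|_\infty\le\|u\|_\infty\,m_{Dv_0}(\varepsilon\|u\|_\infty),$$

so A1′ follows from (A.2). The published proof relies on Fréchet differentiability at $\gamma_0$ of $\Psi(\gamma)=\dot\gamma-v_0\circ\gamma$, as a map from $C^1$ curves starting at $x_0$ into $C(I,\mathcal X)$. This too implies A1′. It gives the required limit for $C^1$ maps $u$ with $u(0)=0$. These are dense among continuous maps vanishing at $0$, and $Q_\varepsilon-A$ is $2L$-Lipschitz on any bounded set once $\varepsilon$ is small.

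*Proof of Theorem 2.* By Slutsky's lemma, $Y_n=(r_n\hat\eta_n,\min\{\kappa_n,1\})\xrightarrow{d}(\eta,0)$. We apply Lemma 1 with $Z_n=r_n(\hat\gamma_n-\gamma_0)$, $\mathbb D_0=C(I,\mathcal X)\times\{0\}$ and $\phi(h,0)=Sh$.

Suppose $Y_{n_k}(\omega_k)\to(h,0)$. At these sample points put $\varepsilon_k=1/r_{n_k}$, $g_k=r_{n_k}(\hat v_{n_k}-v_0)$ and $f_k=g_k\circ\gamma_0$. Then $Jf_k\to h$, and the mean value inequality gives $\alpha_k(R)\le R\kappa_{n_k}(\omega_k)\to0$. Lemma 2 yields $Z_{n_k}(\omega_k)\to Sh$, as required. □

*Proof of Theorem 3.* Since A1′ fails, there are $w\in C(I,\mathcal X)$ with $w(0)=0$, a constant $c>0$, and sequences $\varepsilon_n\downarrow0$ and $t_n\to t_*$ such that $\rho_n(w(t_n))\ge c$, where

$$\rho_n(z)=\left\|\frac{v_0(\gamma_0(t_n)+\varepsilon_nz)-v_0(\gamma_0(t_n))}{\varepsilon_n}-A(t_n)z\right\|.$$

On any bounded set, $\rho_n$ is $2L$-Lipschitz for large $n$. Hence $z=w(t_*)$ satisfies $\liminf\rho_n(z)\ge c$. It follows that $z\ne0$, so $t_*>0$. It also follows from A1 that $\gamma_0$ is not constant.

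By uniqueness of solutions, either $\gamma_0$ is injective, or there is $p>0$ such that $\gamma_0(s)=\gamma_0(t)$ exactly when $s-t\in p\mathbb Z$. In the second case, keep $z$ fixed and subtract the same multiple of $p$ from $t_*$ and from all but finitely many $t_n$, so that $0<t_*\le p$. This does not change $\rho_n$. In either case,

$$\gamma_0(s)\notin\gamma_0([0,a])\quad\text{whenever }0<a<s<t_*.$$

For $a\in(0,t_*)$ we may therefore define the bounded Lipschitz field

$$g(x)=\frac{\psi(x)}{\int_0^{t_*}\psi(\gamma_0(s))\,ds}\,z,\qquad\psi(x)=\min\{1,\operatorname{dist}(x,\gamma_0([0,a]))\}.$$

The function $h=J(g\circ\gamma_0)$ vanishes on $[0,a]$, has norm at most $\|z\|$ on $[0,t_*]$, and equals $z$ at $t_*$. By Grönwall's inequality, $u=Sh$ vanishes on $[0,a]$ and has norm at most $e^{LT}\|z\|$ on $[0,t_*]$. Choosing $a$ close to $t_*$, we obtain

$$\|u(t_*)-z\|=\left\|\int_a^{t_*}Au\,ds\right\|\le L(t_*-a)e^{LT}\|z\|<\frac c{2L}.$$

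Hence $\liminf\rho_n(u(t_n))>0$. So $Q_{\varepsilon_n}u$, whose pointwise limit is $Au$, does not converge uniformly.

Take $r_n=1/\varepsilon_n$ and $\hat v_n=v_0+g/r_n$. By Remark 1, the curves $\hat\gamma_n$ exist on $I$ after finitely many indices are discarded. By Lemma 2, the derivative of $r_n(\hat\gamma_n-\gamma_0)$ differs from $Q_{\varepsilon_n}u+g\circ\gamma_0$ by a term that tends uniformly to zero. This derivative therefore does not converge uniformly. □
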